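# Apprenticeship Learning from a Crowd: Minimax Rates with Few Demonstrations per Expert

Claude

*Autonomous unpublished manuscript*

## Abstract

We study apprenticeship learning when $n$ experts, drawn from a crowd, give $r$ demonstrations each. Every expert plays an arbitrary fixed opening and then follows her own classifier from a known class $\mathcal H$. The apprentice is passive and knows neither the dynamics nor the rewards. For every $r$ and every class with at least two members, we determine the minimax expected loss, over all MDPs and horizons, up to factors that depend only on $r$. If the crowd's average suboptimality is known to be at most $\Delta$, this loss is of order $n^{-1/D}+\Delta^{1/(D+1)}$. Here $D$ is the mistake bound of an online classification game in which the adversary is held to only $r$ past examples. It equals the Littlestone dimension $d$ of $\mathcal H$ once $r\ge d$. Thus $d$ demonstrations from each of sufficiently many optimal experts give any desired accuracy. Without a promise on the experts' quality, loss $\epsilon$ requires $\Omega(1/\epsilon)$ demonstrations from each expert, however many experts there are.

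## 1 Introduction

In *apprenticeship learning*, an apprentice watches an expert act in a Markov Decision Process (MDP) and tries to match her value under a reward function that it never sees. Syed & Schapire [1] reduced this problem to classification, and argued that a good expert needs to give far fewer demonstrations than an arbitrary one. Later work found polynomial savings of this kind, such as $1/\epsilon$ demonstrations in place of $1/\epsilon^2$ [6].

The guarantees in [1] need a single classifier that predicts the demonstrations well. But a task may have many optimal solutions, and data sets are often gathered from several people who solve it in different ways [9]. Each person may be easy to describe while no classifier fits the pooled data. Blending their behavior is unsafe, because what is right late in an episode can depend on an early choice. The apprentice could copy one person, but in general that person would have to give about $1/\epsilon$ demonstrations. We ask whether many short records can replace one long record.

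We show that they can if the experts are good, and we determine how short the records may be. In our model each expert plays a fixed sequence of opening moves, such as a choice of route, and then follows her own classifier from a class $\mathcal H$. The apprentice passively observes $r$ demonstrations from each of $n$ random experts, and the dynamics are unknown. All bounds concern expected loss in the worst case over MDPs and horizons. Let $d\ge1$ be the Littlestone dimension of $\mathcal H$.

* **Any crowd.** The minimax loss lies between $\Omega(1/r)$ and $d/r$ for every $n$ (Theorem 1).
* **Good crowds.** If the average suboptimality is known to be at most $\Delta$, the minimax loss is of order $n^{-1/D_r}+\Delta^{1/(D_r+1)}$, up to factors depending only on $r$ (Theorem 2). The *pebble dimension* $D_r$ is a combinatorial parameter of $\mathcal H$. In particular, optimal crowds can be imitated to every accuracy from $r$ demonstrations per expert if and only if $D_r<\infty$.
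* **Longer records.** For $r\ge d$ we have $D_r=d$, and we also find the dependence on $r$, up to a factor $O(d)$ (Theorem 3). The algorithm is then an efficient reduction to online classification.

So for a crowd, the quality of the experts decides whether the loss can be driven to zero at all. The saving is in demonstrations per expert. The total may well exceed what one tireless expert would have to give.

The reason for the saving is that an apprentice facing an optimal crowd needs to learn only *one* member, and may choose which. A short record cannot certify that a member has been learned. However, an online classifier can make only a bounded number of mistakes on any expert, so the apprentice should favor the experts on whom it has already made the *most* mistakes. If the crowd is not known to be good, these rare experts may be the bad ones.

Our upper bounds hold with or without openings, while the matching lower bounds use them. Section 7 shows that the main qualitative conclusions survive without openings.

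## 2 Related Work

Ross & Bagnell [2] and Syed & Schapire [1] bounded an apprentice's loss by its classification error. Rajaraman *et al.* [3, 4] found tabular minimax rates. They showed that optimality of the expert does not improve the worst case when the dynamics are unknown, but does help in certain small MDPs with known dynamics. Foster, Block & Misra [5] proved horizon-free bounds when the demonstrating policy lies in a small class. For contextual bandits, Joshi *et al.* [6] assume a small reward class instead, and obtain rates that interpolate between $1/n$ and $1/\sqrt n$ according to the demonstrator's suboptimality. Hanneke *et al.* [7] study PAC learning with multiple correct answers, and Sheebaelhamd *et al.* [8] pool data from several experts in multi-objective imitation. In our setting the rewards and dynamics are unrestricted, and the demonstrating policy is a mixture with arbitrarily many components. Bounds in terms of the number of states, policies or rewards therefore give no uniform guarantee.

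The closest question has been asked in metalearning. Aliakbarpour *et al.* [10] and Alon *et al.* [11] study how many examples per task are needed when tasks are plentiful. Their goal is to find structure shared by the tasks. Ours is to master a single task, and the tasks need share nothing beyond $\mathcal H$.

Several of our tools come from elsewhere. The mistake-bound characterization is due to Littlestone [12], and its multiclass form to Daniely *et al.* [13]. The upper bound in Theorem 1 is the usual online-to-batch conversion and is not new. Bun, Livni & Moran [14] used samples that force an online learner to make many mistakes in their work on private learning, and that idea is behind our selection rule. Lemma 7 is a leave-one-out argument in the style of [15]. The pebble dimension is modeled on existential pebble games [16], and its ranking of small samples resembles an order compression scheme [17].

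## 3 Preliminaries

An MDP has a horizon $H$, a countable state space, a finite action set $\mathcal A$, an initial distribution, a transition function and a reward function $R(s)\ge0$. Rewards are scaled so that no trajectory collects more than $1$ in total. (Values in [1] should thus be divided by $HR^{\max}$.) We write $V(\pi)$ for the expected total reward of a policy, and $V^*=\sup_\pi V(\pi)$.

Classifiers see a state $s$ through its *view* $\phi(s)$, an element of a countable set $\mathcal X$. We fix a class $\mathcal H\subseteq\mathcal A^{\mathcal X}$ with at least two members. We assume that $\mathcal X$ contains a *blank* view on which all members of $\mathcal H$ agree; one can always be added. An *example* is a pair in $\mathcal X\times\mathcal A$. A set of examples is *realizable* if some $h\in\mathcal H$ agrees with all of them.

For $b\in\mathcal A^\ell$ and $f:\mathcal X\to\mathcal A$, the policy $(b,f)$ plays the *opening* $b$ in the first $\ell$ steps and plays $f(\phi(s_t))$ afterwards. An *expert* is a policy $(b,h)$ with $h\in\mathcal H$. A *crowd* is a countably supported distribution over experts with a common opening length $\ell\ge0$. It defines a mixed policy $\pi^E$, whose value is the average value of its members. For $\Delta\in[0,1]$, the crowd is *$\Delta$-good* if $V^*-V(\pi^E)\le\Delta$. Every crowd is $1$-good, and a $0$-good crowd consists of optimal experts.

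The apprentice receives $n$ independent *records*. A record is produced by drawing an expert from the crowd and then drawing $r$ independent state-action trajectories from her policy. The examples of a trajectory are the pairs $(\phi(s_t),a_t)$ with $t>\ell$. The apprentice knows $\mathcal H$, $\phi$, $H$, $\ell$ and $\Delta$. It sees no rewards and cannot interact with the MDP. Its output $\pi^A$ may be randomized and history-dependent. We study

$$
L(n,r,\Delta)=\inf_{\text{apprentices}}\ \sup\ E\big[V(\pi^E)-V(\pi^A)\big],
$$

where the supremum is over all MDPs, view maps, opening lengths and $\Delta$-good crowds.

A *shattered tree* is a complete binary tree with a view at each internal node and two distinct actions on the edges leaving it, such that the examples along every branch are realizable. The *Littlestone dimension* $d$ is the supremum of the depths of shattered trees. When $d$ is finite, some deterministic online classifier makes at most $d$ mistakes on every realizable sequence, and no smaller bound is possible [12, 13].

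## 4 Details of the Reduction

Consider online classification with one change to the rules. The learner can keep pebbles on at most $r$ past examples, and the adversary's next label need only be consistent with the pebbled ones. The following definition counts the mistakes that the adversary can force.

**Definition 1.** A *position* is a realizable set of at most $r$ examples. Every position is *$0$-hard*. A position $Z$ is *$(j+1)$-hard* if there are a view $x$ and distinct actions $a,a'$, called a *challenge*, such that for both $y\in\{a,a'\}$ the set $Z\cup\{(x,y)\}$ is realizable and every position contained in it is $j$-hard. The *rank* of $Z$ is the supremum of the $j$ for which it is $j$-hard. The *pebble dimension* $D_r$ is the rank of the empty set.

A $(j+1)$-hard position is also $j$-hard, since it is contained in its own extensions. By induction on $j$, blank examples have no effect on hardness.

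**Lemma 1.**

(a) $D_r\ge d$, with equality when $r\ge d$.

(b) If $\mathcal H$ is binary and its VC dimension exceeds $r$, then $D_r=\infty$.

(c) For the thresholds $x\mapsto\mathbf 1[x>i]$ on $\{1,\dots,m\}$, where $0\le i\le m$, we have $D_1=\lceil m/2\rceil$, and $D_r=\lfloor\log_2(m+1)\rfloor$ for $r\ge2$.

*Proof.* (a) Suppose each branch of a shattered tree of depth $j$ remains realizable when a position $Z$ is added to it. Then $Z$ is $j$-hard, by induction with the root as the challenge. Hence $D_r\ge d$. Now suppose that $r\ge d$ and $\emptyset$ is $(d+1)$-hard. Grow a tree by following challenges. A path of length $i\le d$ is a $(d+1-i)$-hard position, so it can be extended in two ways. This yields a shattered tree of depth $d+1$, a contradiction.

(b) Fix $r+1$ shattered views. Any position on these views omits one of them, which serves as a challenge. By induction all such positions are $j$-hard for every $j$.

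(c) Let $r\ge2$. Every realizable set has a subset of at most two examples that is consistent with the same thresholds. By induction, a $j$-hard position is consistent with at least $2^j$ thresholds. Binary search gives $d\ge\lfloor\log_2(m+1)\rfloor$, and (a) completes this case.

Let $r=1$, and let $w(Z)$ count the views whose label $Z$ leaves open. It equals $m$ for $\emptyset$, $m-x$ for $\{(x,0)\}$, and $x-1$ for $\{(x,1)\}$. For $j\le\lceil m/2\rceil$, every position with $w\ge j$ is $j$-hard: challenge at $j$ if the position has label $1$, and at $m-j+1$ otherwise. All resulting positions have $w\ge j-1$.

Conversely, any challenge to a one-example position has an answer, the one with the same label, that gives a smaller $w$. So the rank of such a position is at most $w$, and $D_1\le1+\max_x\min\{m-x,x-1\}=\lceil m/2\rceil$. $\square$

Our reduction is built on a *scoring rule of height $D$*. This is a map from a record to a classifier $f$ and a score $J\in\{0,\dots,D\}$. The score should be read as the number of mistakes that could still be made on this expert. Given a scoring rule and a parameter $\beta>1$, the apprentice proceeds as follows.

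1. For each record $i$, compute $(f_i,J_i)$ and read the opening $b_i$ from its first trajectory.
2. Draw an index $I$, giving $i$ probability proportional to $w_i=\beta^{D-J_i}$.
3. Output $\pi^A=(b_I,f_I)$.

The *error* $e$ of a classifier $f$ on an expert is the probability that a fresh trajectory of hers contains an example that $f$ mislabels. A scoring rule is *$\kappa$-sound* if, for every MDP and crowd, a random expert and her record satisfy

$$
E\big[e\cdot\mathbf 1[J=j]\big]\le\kappa\Pr(J<j)\qquad\text{for }j=0,\dots,D. \tag{1}
$$

In words, errors can be common at one score only if lower scores are also common. Errors control value through the argument of [1, Lemma 3].

**Lemma 2.** If $f$ has error $e$ on the expert $(b,h)$, then $V(b,f)\ge V(b,h)-e$.

*Proof.* Run both policies with the same transitions until their actions differ. The two trajectories coincide with probability $1-e$, and total rewards lie in $[0,1]$. $\square$

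## 5 Guarantee for Any Crowd

If little is known about the quality of the crowd, then recruiting more experts improves the minimax loss by at most a factor $O(d)$.

**Theorem 1.** For all $n$, $r$ and $\Delta$ we have $L(n,r,\Delta)\le d/r$. If $\Delta\ge1/r$, then $L(n,r,\Delta)\ge1/(6400\,r)$ for every $n$.

The difficulty in the lower bound is that the apprentice may inspect a vast number of records and use the most favorable. We need a crowd in which nearly *every possible* record is risky to act on. We build such crowds in enough generality to serve Section 6 as well.

A *type* is a pair $(Q,h)$, where $h\in\mathcal H$ and $Q$ is a finitely supported distribution on examples that agree with $h$. A *sample* from $Q$ is an $r$-tuple of independent draws. A *prior* is a random choice of type with finitely many outcomes, some of which are marked *final*.

**Lemma 3.** Let $c,\epsilon\in(0,1]$. Draw a type from a prior, a sample from it, and one further example $(x,y)$ from it. Suppose that for every tuple $\sigma$ and every $f:\mathcal X\to\mathcal A$,

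$$
\Pr(\sigma,\ \text{not final},\ f(x)\ne y)+\epsilon\Pr(\sigma,\ \text{final})\ \ge\ c\,\epsilon\Pr(\sigma), \tag{2}
$$

where $\sigma$ also denotes the event that the sample equals $\sigma$. Let $p=\Pr(\text{final})$, and suppose that either

(i) $p\le c/(8n)$, or

(ii) $p\le c/8$ and $0<\epsilon p\le\Delta/2$.

Then $L(n,r,\Delta)\ge c\epsilon/4$.

*Proof.* Fix two actions, and consider the $M=2^\ell$ openings formed from them. Independently for each opening $b$, draw a type $(Q_b,h_b)$ from the prior and a bit $g_b$. In case (i), $g_b=1$. In case (ii), $g_b=0$ with probability $\epsilon$ if the type is final, and $g_b=1$ in all other cases.

During the opening, the state of the MDP is the list of actions played so far. On completion of $b$ it moves to the state $(b,x)$, where $x$ is the view of an example drawn from $Q_b$. There the action $h_b(x)$ leads to a state $(b,*)$ with reward $g_b$. All other moves lead to an absorbing state, and all other rewards are zero. The view of $(b,x)$ is $x$, and all other views are blank. The horizon is $\ell+2$. The crowd is uniform on the experts $(b,h_b)$, so $V(\pi^E)=M^{-1}\sum_b g_b$.

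A record reveals only $b$ and a sample from $Q_b$. With probability at least $1-n^2/M$ the $n$ observed openings are distinct. This event is independent of the types and bits, and we condition on it when bounding $V(\pi^A)$. We may then draw one sample $\sigma_b$ for every $b$ in advance, and show the apprentice $n$ of them.

Fix the random choices of the apprentice and of its policy. Given all the samples, the policy either falls into the absorbing state, or plays a definite opening $\hat b$ and then applies a definite classifier to $x$. The type and bit of $\hat b$ have their posterior distribution given $\sigma_{\hat b}$.

*Case (i).* Every expert is optimal and has value $1$. Call $\sigma$ *exceptional* if $\Pr(\text{final}\mid\sigma)>c/2$. By Markov's inequality, a sample is exceptional with probability at most $2p/c\le1/(4n)$. The sample $\sigma_{\hat b}$ is either one of the $n$ observed samples or a fresh one, so it is exceptional with probability at most $(n+1)/(4n)\le1/2$. When it is not, (2) shows that the policy misses the reward with probability at least $c\epsilon/2$. The expected loss is therefore at least $(1-n^2/M)\,c\epsilon/4$.

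*Case (ii).* By (2), the policy misses the reward with probability at least $c\epsilon$, whatever $\sigma_{\hat b}$ is. Also $E[V(\pi^E)]=1-\epsilon p$. By Chebyshev's inequality, the fraction of openings with $g_b=0$ exceeds $\Delta$ with probability at most $2/(M\Delta)$. Outside that event the crowd is $\Delta$-good. Since losses are at most $1$, the $\Delta$-good instances contribute at least

$$
(1-n^2/M)\,c\epsilon-\epsilon p-2/(M\Delta)
$$

to the expected loss, where $\epsilon p\le c\epsilon/8$.

In both cases, let $\ell\to\infty$. $\square$

To obtain (2), we arrange the types in levels. Each type has one rare example whose label cannot be guessed. A sample that reveals this example will resemble an ordinary sample from the next level, which has a rare example of its own.

Let $0<\epsilon\le1/(2r)$ and $\rho=2r\epsilon$. Consider a random sequence $B_0,z_1,B_1,\dots,z_D,B_D$ with finitely many outcomes. Each $B_k$ is a finitely supported distribution on examples, and each $z_k=(x_k,y_k)$ is an example. Put

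$$
Q_k=(1-\epsilon)B_k+\epsilon\,\delta_{z_{k+1}}\quad(k<D),\qquad Q_D=B_D,
$$

where $\delta_z$ is the point mass at $z$. For $k<D$, a sample from $Q_k$ is *exposed* if at least one draw uses the second component of the mixture. Let $\mu_k(\sigma)$ be the probability that a sample from $Q_k$ is exposed and equals $\sigma$. Let $\nu_k(\sigma)$ be the probability that a sample from $B_k$ equals $\sigma$. Both include the randomness of the sequence.

We call the sequence a *$K$-ladder of height $D$* if:

* **(L1)** the support of each $Q_k$ is realizable;
* **(L2)** given $B_k$ and $x_{k+1}$, no action has probability more than $1/2$ of being $y_{k+1}$;
* **(L3)** $\mu_k(\sigma)\le K\rho\,\nu_{k+1}(\sigma)$ for all $k<D$ and all $\sigma$.

For integers $D\ge1$, define

$$
u_D=\min\Big\{1,\ \max\big\{n^{-1/D},\,(r\Delta)^{1/(D+1)}\big\}\Big\}.
$$

**Lemma 4.** If a $K$-ladder of height $D\ge1$ exists for every $\epsilon\in(0,1/(2r)]$, then

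$$
L(n,r,\Delta)\ge\frac{u_D}{64\,(2+4K)^2\,r}.
$$

*Proof.* Draw the ladder, and independently draw $k\in\{0,\dots,D\}$ with probability $\rho^k/N$, where $N=\sum_{k=0}^D\rho^k\ge1$. The type is $Q_k$, together with a hypothesis supplied by (L1). It is final if $k=D$, so $0<p\le\rho^D$.

Let $U(\sigma)$ be the probability that the sample equals $\sigma$ and is either unexposed or drawn from a final type. Since $(1-\epsilon)^r\ge1/2$,

$$
U(\sigma)\ge\frac1{2N}\sum_{k=0}^D\rho^k\nu_k(\sigma).
$$

Together with (L3), this gives

$$
\Pr(\sigma)=U(\sigma)+\frac1N\sum_{k<D}\rho^k\mu_k(\sigma)\le(1+2K)\,U(\sigma).
$$

An unexposed sample at level $k<D$ is independent of $y_{k+1}$ given $B_k$ and $x_{k+1}$. The further example equals $z_{k+1}$ with probability at least $\epsilon$. By (L2), any $f$ then has conditional error probability at least $\epsilon/2$. So the left side of (2) is at least $\epsilon U(\sigma)/2$, and (2) holds with $c=1/(2+4K)$.

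Take $\epsilon=cu_D/(16r)$. Then $\rho=cu_D/8$ and $p\le(c/8)u_D^D$. If $u_D\le n^{-1/D}$, case (i) of Lemma 3 applies. Otherwise $u_D^{D+1}\le r\Delta$, so $\epsilon p\le\Delta/2$ and case (ii) applies. The resulting bound is $c\epsilon/4=c^2u_D/(64r)$. $\square$

**Lemma 5.** A shattered tree of depth $D$ gives a $2$-ladder of height $D$ for every $\epsilon\in(0,1/(2r)]$.

*Proof.* Let $z_1,\dots,z_D$ be a uniformly random branch, and let $q=1/(2r)$. Let $B_0$ be the point mass at the blank example, and set $B_{k+1}=(1-q)B_k+q\,\delta_{z_{k+1}}$. Properties (L1) and (L2) hold by the definition of a shattered tree.

For (L3), fix the branch. The distributions $Q_k$ and $B_{k+1}$ mix the same two components. Consider the event that exactly a given set of $i\ge1$ draws uses the second component. Its probabilities under the two mixtures have ratio

$$
\frac{\epsilon^i(1-\epsilon)^{r-i}}{q^i(1-q)^{r-i}}\le\frac{\rho^i}{(1-q)^r}\le2\rho.
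$$

Given this event, the two samples have the same distribution. Sum over the nonempty sets of draws and average over the branch. $\square$

*Proof of Theorem 1.* Since $|\mathcal H|\ge2$, there is a shattered tree of depth $1$. If $\Delta\ge1/r$ then $u_1=1$, so Lemmas 4 and 5 give the lower bound.

For the upper bound, pass through the trajectories of the first record with an online classifier that has mistake bound $d$. Whenever a trajectory contains a mislabeled example, feed one such example to the classifier. Let $f_i$ be the classifier held just before trajectory $i$. The expected errors of $f_1,\dots,f_r$ sum to the expected number of updates, which is at most $d$. Output the observed opening followed by a uniformly chosen $f_i$. The first expert has expected value $V(\pi^E)$, so Lemma 2 bounds the loss by $d/r$. $\square$

## 6 Guarantee for a Good Crowd

For a good crowd, additional experts do help. Our main result gives the exact exponents for every class and every record length.

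**Theorem 2.** Let $D=D_r$ and $v=\max\{n^{-1/D},\,\Delta^{1/(D+1)}\}$, with $v=1$ if $D=\infty$. For all $n,r\ge1$ and $\Delta\in[0,1]$,

$$
\frac{v}{576\,r\exp(2r)}\ \le\ L(n,r,\Delta)\ \le\ 9\,r\,v.
$$

For optimal crowds this is a dichotomy. If $D_r$ is finite, then for fixed $\mathcal H$ and $r$ the number of experts needed for loss $\epsilon$ is $\Theta(\epsilon^{-D_r})$ as $\epsilon\to0$. If $D_r$ is infinite, the loss stays bounded away from zero. A single extra demonstration can matter a great deal. By Lemma 1, thresholds on $m$ points need $\Theta(\epsilon^{-\lceil m/2\rceil})$ experts who give one demonstration each, but only $\Theta(\epsilon^{-\lfloor\log_2(m+1)\rfloor})$ experts who give two.

The constants in Theorem 2 are far apart for large $r$. Once $r\ge d$, the gap can be reduced to $O(d)$.

**Theorem 3.** If $d<\infty$ and $r\ge d$, then for all $n$ and $\Delta$,

$$
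\frac{u_d}{6400\,r}\ \le\ L(n,r,\Delta)\ \le\ \frac{17\,d\,u_d}{r}.
$$

The upper bound also holds when $d$ is replaced by the mistake bound of any deterministic online classifier for $\mathcal H$, provided $r$ is at least that bound. The apprentice then uses $O(nrH)$ predictions and updates of this classifier.

For example, the Perceptron has mistake bound $1/\gamma^2$ for halfspaces with margin $\gamma$ in the unit ball. So $\lceil1/\gamma^2\rceil$ demonstrations from each of sufficiently many optimal experts give any accuracy, whatever the dimension and the horizon.

We first analyze the reduction of Section 4 for any sound scoring rule. We then give two such rules, and finally a ladder whose height is the pebble dimension.

**Lemma 6.** Suppose the scoring rule has height $D\ge1$ and is $\kappa$-sound, and that $1<\beta\le n^{1/D}$. Then for every $\Delta$-good crowd,

$$
E[V(\pi^A)]\ge V^*-\frac{4\kappa}{\beta-1}-\beta^D\Delta.
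$$

*Proof.* Let $e_i$ be the error of $f_i$ on expert $i$, and let $\Delta_i\ge0$ be $V^*$ minus that expert's value. By Lemma 2, $V^*-V(\pi^A)\le e_I+\Delta_I$. The weights satisfy $1\le w_i\le\beta^D\le n$. Each index is thus chosen with probability at most $\beta^D/n$, and $E[\Delta_I]\le\beta^D\Delta$.

To bound $E[e_I]$, let $\bar w=E[w_1]$, $W=1+\sum_{i\ge2}w_i$ and $\overline W=E[W]$. The variable $W$ is independent of the first expert and her record, and $n\le W\le\sum_iw_i$. By symmetry,

$$
E[e_I]\le n\,E[e_1w_1]\,E[1/W]. \tag{3}
$$

We have $\operatorname{Var}(W)\le(n-1)n\bar w\le n\overline W$. Take expectations in the identity

$$
\frac1W=\frac1{\overline W}+\frac{\overline W-W}{\overline W^2}+\frac{(\overline W-W)^2}{\overline W^2\,W},
$$

using $W\ge n$ in the last denominator. This gives $E[1/W]\le2/\overline W$. The assumption on $\beta$ forces $n\ge2$, so $\overline W\ge n\bar w/2$ and $E[1/W]\le4/(n\bar w)$.

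By soundness,

$$
E[e_1w_1]\le\kappa\sum_{j=0}^D\beta^{D-j}\Pr(J_1<j)=\kappa\,E\Big[\sum_{j=J_1+1}^D\beta^{D-j}\Big]\le\frac{\kappa\bar w}{\beta-1}.
$$

Substituting both estimates into (3) gives $E[e_I]\le4\kappa/(\beta-1)$. $\square$

The first scoring rule sets no trajectory aside for validation. Its soundness comes from exchangeability.

**Lemma 7.** If $D_r<\infty$, there is an $r$-sound scoring rule of height $D_r$.

*Proof.* Let $Z$ be a position of finite rank $j$. It is not $(j+1)$-hard. So for each view $x$, there is at most one action $y$ such that $Z\cup\{(x,y)\}$ is realizable and contains only $j$-hard positions. Let $f_Z(x)$ be this action if it exists, and any action otherwise. Then:

$(\ast)$ If $Z\cup\{z\}$ is realizable and $f_Z$ mislabels $z$, then $Z\cup\{z\}$ contains a position of rank less than $j$.

Given a record, choose a position $Z$ of least rank among those contained in its examples. Output $f_Z$, with the rank of $Z$ as the score $J$. The empty position is always available, so $J\le D_r$.

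Now draw an $(r+1)$st trajectory from the same expert. The left side of (1) is the probability that $J=j$ and that this trajectory contains an example mislabeled by $f_Z$. In that event, $(\ast)$ gives a position of rank less than $j$ among the examples of all $r+1$ trajectories. This position has at most $r$ examples, so it survives the deletion of some trajectory $i$. We cannot have $i=r+1$, because the original record has score $j$.

Hence, for some $i\le r$, deleting trajectory $i$ leaves a record with score less than $j$. For each fixed $i$ this has probability $\Pr(J<j)$, since the trajectories are exchangeable. A union bound gives (1) with $\kappa=r$. $\square$

The second rule uses the online classifier as a black box.

**Lemma 8.** A deterministic online classifier with mistake bound $d\le r$ yields a $(2d/r)$-sound scoring rule of height $d$.

*Proof.* Form $d$ disjoint blocks of $q=\lfloor r/d\rfloor\ge r/(2d)$ trajectories, and visit them in order. If the current classifier mislabels an example in the current block, feed it one such example and go on. Otherwise stop. Output the last classifier, with score $J=d-(\text{number of updates})$.

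If $J=0$, the classifier has used up its mistake bound, so it agrees with the expert's hypothesis everywhere and $e=0$.

Let $j\ge1$ and $k=d-j+1$. Condition on the expert, on the earlier blocks, and on reaching block $k$ with a classifier of error $e$. With probability $(1-e)^q$ the rule stops there, outputs this classifier, and has $J=j$. Otherwise $J<j$. Finally,

$$
e(1-e)^q\le e(1-e)^{q-1}\le\frac{1-(1-e)^q}{q},
$$

because exactly one success in $q$ trials is no more likely than at least one. Averaging proves (1) with $\kappa=1/q\le2d/r$. $\square$

For the lower bound, we let the adversary of the pebble game play against a learner whose pebbles are placed by random sampling.

**Lemma 9.** For every integer $D$ with $1\le D\le D_r$ and every $\epsilon\in(0,1/(2r)]$, there is a $K$-ladder of height $D$ with $K=\exp(r)/2$.

*Proof.* We construct random $r$-tuples $\sigma_0,\dots,\sigma_D$ such that the entries of $\sigma_k$ form a $(D-k)$-hard position. The distribution $B_k$ picks a uniformly random entry of $\sigma_k$. Let $\sigma_0$ consist of $r$ copies of the blank example.

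Given $\sigma_k$ with $k<D$, take a fixed challenge $(x_{k+1},a,a')$ witnessing its $(D-k)$-hardness. Choose $y_{k+1}$ uniformly from $\{a,a'\}$, which determines $Q_k$. Let $\sigma_{k+1}$ be a sample from $Q_k$ conditioned on being exposed. Its entries are at most $r$ examples from $\sigma_k$ and $z_{k+1}$, so they form a $(D-k-1)$-hard position. Properties (L1) and (L2) follow from the definition of a challenge.

A sample is exposed with probability $1-(1-\epsilon)^r\le\rho/2$, whatever $Q_k$ is. Therefore

$$
\mu_k(\sigma)\le(\rho/2)\Pr(\sigma_{k+1}=\sigma).
$$

With probability $r!/r^r\ge\exp(-r)$, a sample from $B_{k+1}$ selects each coordinate of $\sigma_{k+1}$ exactly once. The law of $\sigma_{k+1}$ is invariant under permuting coordinates, so

$$
\nu_{k+1}(\sigma)\ge\exp(-r)\Pr(\sigma_{k+1}=\sigma).
$$

These two inequalities give (L3). $\square$

*Proof of Theorem 2.* Suppose $D$ is finite. Lemmas 4 and 9 give the lower bound, since $u_D\ge v$ and $2+2\exp(r)\le3\exp(r)$. The upper bound is trivial if $v>1/2$. Otherwise use the rule of Lemma 7 with $\beta=1/v\ge2$. Then $\beta^D\le n$ and $\beta^D\Delta\le v$, so Lemma 6 bounds the loss by $8rv+v\le9rv$.

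If $D_r=\infty$, the upper bound is trivial. Lemmas 4 and 9 apply at every finite height $D$, and $u_D\ge n^{-1/D}\to1$ as $D\to\infty$. $\square$

*Proof of Theorem 3.* The lower bound follows from Lemmas 4 and 5. If $u_d>1/2$, the apprentice of Theorem 1 has loss at most $d/r\le2du_d/r$. Otherwise use the rule of Lemma 8 with $\beta=1/u_d\ge2$. Then $\beta^d\le n$ and $\beta^d\Delta\le u_d/r$, so Lemma 6 bounds the loss by $16du_d/r+u_d/r$. $\square$

## 7 Guarantees without Openings and with Noise

Openings enter the lower bounds only as a way for different experts to reach different parts of the MDP. The classifiers themselves can often do this. Let $L_0$ be the minimax loss when $\ell=0$, so that every expert is a stationary policy from the class. The horizon remains unrestricted. Clearly $L_0\le L$.

**Corollary 1.**

(a) There is an $r$ with $\lim_{n\to\infty}L_0(n,r,0)=0$ if and only if $\mathcal H$ has finite Littlestone dimension.

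(b) There is a class $\mathcal H^+$, of Littlestone dimension at most $d+1$, whose loss $L_0$ satisfies the lower bounds stated for $\mathcal H$ in Theorems 1–3.

By (a), PAC-learnability is not enough for imitating optimal crowds from records of bounded length. It fails already for thresholds on the rationals. By (b) with $|\mathcal H|=2$, together with Theorem 3, there is a class such that for all $n$ and all $r\ge2$,

$$
L_0(n,r,0)\le\frac{34}{r\sqrt n}\qquad\text{but}\qquad L_0(n,r,1)\ge\frac1{6400\,r}.
$$

*Proof.* (a) If $d<\infty$, apply Theorem 3. Otherwise take a shattered tree of depth $\ell+D$. In the MDP of Lemma 3, replace the opening by a walk down the first $\ell$ levels of this tree. Each node shows its view, and its two edge actions lead to its children. At the node $b$ where the walk ends, use the ladder of Lemma 5 for the subtree below $b$, with hypotheses that agree with the whole branch.

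A record still reveals only $b$ and a sample. The priors now depend on $b$, but they have the same parameters $c$, $\epsilon$ and $p$, which is all that the proof of Lemma 3 uses. Hence $L_0(n,r,0)\ge n^{-1/D}/(6400r)$. Let $D\to\infty$.

(b) Fix distinct actions $a_0,a_1$, and add new views $1,2,\dots$ to $\mathcal X$. For each $b\ge1$ and $h\in\mathcal H$, let $\mathcal H^+$ contain the classifier that plays $a_1$ at $b$, plays $a_0$ at the other new views, and equals $h$ on $\mathcal X$. Learning $b$ online costs at most one additional mistake, which gives the dimension bound.

In Lemma 3, replace the opening by a corridor with views $1,\dots,M$, and take horizon $M+2$. The action $a_0$ moves along the corridor, and $a_1$ at $b$ exits to the random state $(b,x)$. Any other action, or running off the end, leads to the absorbing state. The rest of the proof is unchanged. $\square$

Syed & Schapire allow a stochastic expert who is only approximated by a classifier. The reduction tolerates this as well.

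**Corollary 2.** Let the members of a $\Delta$-good crowd be arbitrary policies, each with a *proxy* $(b,h)$, where $h\in\mathcal H$. Suppose that a trajectory of a random member contains an action different from her proxy's with probability at most a known $\xi$. Then the upper bound of Theorem 2 holds with $\Delta+(r+1)\xi$ in place of $\Delta$.

*Proof.* We may assume $D=D_r<\infty$. The rule of Lemma 7 is defined on arbitrary records. Couple each trajectory with a trajectory of the proxy, as in Lemma 2. The crowd of proxies has suboptimality at most $\Delta+\xi$, and the number $C$ of records that differ between the two data sets has $E[C]\le nr\xi$.

In either data set, the differing records have total weight at most $C\beta^D$, and all records together have weight at least $n$. So the two runs of the reduction can be coupled to select the same common record with probability at least $1-\beta^Dr\xi$. Applying Lemma 6 to the proxies gives

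$$
E[V(\pi^A)]\ge V^*-\frac{4r}{\beta-1}-\beta^D\big(\Delta+(r+1)\xi\big).
$$

Now choose $\beta$ as in the proof of Theorem 2. $\square$
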